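# Trading Position for Information: Equilibrium Speed Deception in Single-Sweep Turret Defense

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much ground should a player give up to keep its speed secret? We answer this question for a Turret facing $N$ Attackers whose common maximum speed is either $\nu_s$ or $\nu_f$. The answer holds for *single-sweep* formations. Roughly, these are formations in which capturing on both sides does not pay, no Attacker is borderline at both speeds, and no capture or breach can occur before the Turret commits. For every prior, and every bound on the extra captures that the Attackers will risk, we give the value of the closed-loop game and optimal mixed strategies in closed form. The result applies to large random swarms whose ranges lie in a prescribed band and whose bearings are uniform outside a sector around the Turret's line of sight. There, deception is possible with a limiting probability given by an arcsine-type law, and it is then worth order $\sqrt N$ breaches. Risk-free strategies obtain a vanishing fraction of this gain.

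## I. Introduction

Speed is both a resource and a signal in a differential game. An agent that moves at full speed improves its position but tells its opponent what it can do.

Shishika, Von Moll, Maity and Dorothy [1] showed that holding back can pay against a rational opponent. In their game, two Attackers move slowly and force a Turret to guess whether they are able to move faster. They framed the subject as a trade-off between *positional* and *informational* advantage. As they observe, however, their Attackers risk nothing, so the terms of the trade are left open.

With more Attackers, concealment has a real price. While a fast team moves slowly, members that would have scored become capturable one after another. The Turret knows this and may advance on them to test the team. One must then determine how long the team should hide and how long the Turret should keep testing.

We solve this problem for two candidate speeds and any number of Attackers, on the class of single-sweep formations (Definition 3). There are three main results.

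1. The best expected gain from deception, when at most $R$ extra captures may be risked, is given by an explicit finite formula for every $R$ (Theorem 1). In general, the fast team reveals itself at a random time and the Turret reverses at a random time.
2. The best gain of deterministic Attackers is also explicit, and it can be strictly smaller (Theorem 2).
3. For the random swarms of Section VI, the gain follows a power law in $R$ with exponent $2\nu_s/(\nu_s+\nu_f)$ until it saturates (Theorem 3). We also find the limiting probability of a dilemma, both for two speeds and for an interval of speeds (Theorem 4).

### A. Related Work

*Concealed capability.* The slow-speed, fast-heading (SS-FH) motion and the overlap argument behind Lemma 4 come from [1]. Related dilemmas arise in the homicidal chauffeur game [2] and in a reach-avoid game [3], where the Attackers speed up before concealment can cost them a capture. Milzman and Maity [4] treat costly concealment in linear-quadratic games. They obtain candidate equilibria in pure strategies by optimizing a deterministic revelation time. We know of no earlier closed-form mixed equilibrium for a hidden-speed differential game with costly concealment.

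*Randomized revelation.* The theory of Aumann and Maschler [5] was extended to differential games with private payoffs by Cardaliaguet [6]; see also [7]. We borrow two ideas from this literature. The informed player releases information so as to keep its opponent indifferent, as in [8]–[10]. The uninformed player lets its guaranteed payoff evolve as a martingale, as in De Meyer's dual game [11]. Our contribution is to find these strategies for the Turret game and to prove them optimal among all closed-loop strategies.

## II. Preliminaries

### A. Problem Formulation

The Turret is at the origin. Its unwrapped pointing angle $z(t)$ satisfies $z(0)=0$ and $|\dot z|\le1$.

Attacker $i\in\{1,\dots,N\}$ starts at polar coordinates $(r_i,\theta_i)$, with $r_i>1$ and $0<|\theta_i|<\pi$. Its *side* is $e_i=\operatorname{sgn}\theta_i$, so $+$ is counterclockwise (CCW) and $-$ is clockwise (CW). All Attackers have simple motion with the same maximum speed $\nu_k$, where $k\in\{s,f\}$ and $0<\nu_s<\nu_f\le1$. We write

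$$\alpha=\nu_s/\nu_f,\qquad \alpha_s=1,\qquad \alpha_f=\alpha .$$

An Attacker is captured when the Turret points at it. It breaches if it reaches the unit circle uncaptured, and ties go to the Turret. The Turret maximizes, and the Attackers minimize, the expected number $K$ of Attackers that never breach. We call $K$ the number of captures.

The Attackers know $k$. The Turret knows only that $k=f$ with probability $p\in(0,1)$, and it observes their trajectories.

A pure Turret strategy is a nonanticipative map from these trajectories to $z(\cdot)$. A pure Attacker strategy selects a sampling period $\delta>0$ and determines the motion on $[l\delta,(l+1)\delta]$ from $z|_{[0,l\delta]}$. Trajectories are formally continued after capture. Each pair of pure strategies thus yields a unique play. A mixed strategy is a finite lottery over pure ones, and the Attackers choose one for each $k$.

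A lone Attacker of known speed can be stopped exactly when its *margin* $m_i^k$ is nonnegative [12], [13], where

$$m_i^k=w_k(r_i)-|\theta_i|,\qquad w_k(r)=\int_1^r\sqrt{\nu_k^{-2}-u^{-2}}\,du .$$

A *sweep* is an uninterrupted rotation at unit rate.

### B. Motivating Example: Costly Concealment

Let $\nu_s=0.2$ and $\nu_f=0.4$, and place nine Attackers at range $1.4$. Three are on the CW side, with fast margins $0.02,\,-0.01,\,-0.02$. Six are on the CCW side, with slow margins $0.13,\,0.12,\,0.11,\,0.10,\,0.06,\,0.02$.

**Table I.** Captures guaranteed by each sweep.

| | slow | fast |
|---|---|---|
| CCW | 6 | 0 |
| CW | 3 | 1 |

Suppose the Turret starts CW. A fast team that keeps moving slowly exposes a second Attacker at time $0.02$ and a third at time $0.04$. If it therefore always speeds up before time $0.02$, the Turret can identify a slow team at that time, reverse, and still capture five. The fast team must accept some losses for the deception to last.

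### C. Risk and the Gain from Deception

Let $K_s$ and $K_f$ be the values of the two complete-information games.

**Definition 1 (Risk and gain).** An Attacker strategy has *risk at most* $R\in\{0,1,\dots,\infty\}$ if every pure strategy that it uses at speed $\nu_k$ concedes at most $K_k+R$ captures against every Turret strategy. If the game with this restriction has value $V_R(p)$, the *gain* is

$$\Gamma_R(p)=(1-p)K_s+pK_f-V_R(p).$$

Thus $\Gamma_\infty$ is the expected number of extra breaches that the secret is worth. The map $R\mapsto\Gamma_R$ is the trade-off between position and information.

## III. Complete-Information Game

### A. One Attacker

For an Attacker on side $e$ with continuous polar coordinates $(r(t),\theta(t))$, define the running margin

$$\mu(t)=w_k(r(t))-e\,(\theta(t)-z(t)).$$

Its *$k$-heading* is the inward direction, tangent to the circle of radius $\nu_k$, along which $e\theta$ increases. The next lemma restates [1, Lemma 1] and the one-Attacker solution.

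**Lemma 1.** *If the Attacker's speed is $v(t)$, then $|\dot\mu-e\dot z|\le v/\nu_k$. Along the $k$-heading, $\dot\mu=e\dot z-v/\nu_k$. At a breach $\mu<0$, and at a capture with $\theta=z$ we have $\mu\ge0$.*

*Proof.* The gradient of $w_k(r)-e\theta$ has polar components $(\sqrt{\nu_k^{-2}-r^{-2}},\,-e/r)$. Its norm is $1/\nu_k$, and the $k$-heading is opposite to it. At a breach, $w_k=0$ and $e(\theta-z)>0$, because no alignment has occurred. If $\theta=z$, then $\mu=w_k(r)\ge0$. ∎

### B. Many Attackers

The number of Attackers on side $e$ that remain capturable after a delay $\xi$ is

$$F_k^e(\xi)=\#\{i:e_i=e,\ m_i^k\ge\xi\},\qquad C_k^e=F_k^e(0).$$

This function is nonincreasing and left-continuous.

**Definition 2 (Regular formation).** Given $T\ge0$, a formation is *$(T,L_s,L_f)$-regular* if the following hold.

- **(A1)** Every Attacker has $r_i>1+T$, $|\theta_i|>2T$ and $w_s(r_i)<\pi-2T$.
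- **(A2)** No Attacker has both $|m_i^s|\le2T$ and $|m_i^f|\le2T$.
- **(A3)** Let $k\in\{s,f\}$, and let $Q$ be a set of Attackers with members on both sides. If some Turret motion visits each initial bearing $\theta_i$, $i\in Q$, by time $w_k(r_i)+2T$, then $|Q|\le L_k$.

These conditions involve only initial positions. Condition (A2) holds if $w_s(r_i)-w_f(r_i)>4T$ for all $i$. Condition (A3) is vacuous for a pincer attack with $\max_i w_s(r_i)+2T<3\min_i|\theta_i|$.

The next two lemmas assume regularity. They bound the outcome when a period of slow motion is followed by complete-information play.

**Lemma 2 (Sweep).** *Suppose no Attacker exceeds speed $\nu_s$ on $[0,\tau]$, where $\tau\le T$, and the Turret sweeps in direction $e$ from time $\tau$ on. Against Attackers of maximum speed $\nu_k$,*

$$K\ge F_k^e(\alpha_k\tau-ez(\tau)).$$

*Proof.* By (A1), nobody breaches by time $\tau$. By Lemma 1, each Attacker counted has $\mu(\tau)\ge m_i^k+ez(\tau)-\alpha_k\tau\ge0$, and $\dot\mu\ge0$ afterwards. It therefore never breaches. ∎

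The Attackers will use two motions.

- In the **cover motion**, all move at speed $\nu_s$. Attacker $i$ takes its $f$-heading if $|m_i^f|\le2T$, and its $s$-heading otherwise. This motion does not depend on $k$ or on the Turret, so it is information limiting in the sense of [1].
- In the **dash**, all move at their true maximum speed $\nu_k$. At each sample time, each Attacker takes the $k$-heading that lengthens the shorter arc between itself and the Turret.

We always take $2\delta<\pi-\max_i w_s(r_i)$.

**Lemma 3 (Dash).** *If the Attackers use the cover motion until a sample time $\tau\le T$ and then dash at speed $\nu_k$, then for every Turret motion*

$$K\le\max\{L_k,\ F_k^+(\alpha_k\tau-z(\tau)),\ F_k^-(\alpha_k\tau+z(\tau))\}.$$

*Proof.* During the dash, $\sqrt{r^2-\nu_k^2}$ decreases at rate $\nu_k$, so every uncaptured Attacker breaches.

Fix Attacker $i$ on side $e$. Let $\mu'=2w_k(r)-2\pi-\mu$ be its margin measured the other way around the circle. Capture requires $\mu\ge0$ or $\mu'\ge0$. On $[0,\tau]$, Lemma 1 and (A1) give $\mu'\le w_k(r_i)-\pi+2T<0$.

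In each sampling period of the dash, the margin that was larger at the start does not increase, by Lemma 1. The other starts at or below $w_k(r_i)-\pi$ and grows by at most $2\delta$, so it stays negative. Hence $\mu'<0$ throughout. Moreover, if the Attacker ever takes the heading of the opposite side, both margins are negative from then on.

A captured Attacker has therefore increased $e\theta$ up to its capture time $t$, at which $ez(t)=e\theta(t)\ge|\theta_i|$. In particular $t>\tau$. Lemma 1 gives

$$0\le\mu(t)=\mu(\tau)+e\big(z(t)-z(\tau)\big)-(t-\tau)\le\mu(\tau).\tag{1}$$

Since $\mu(\tau)\le m_i^k+ez(\tau)+\tau$, it follows that $t-ez(t)\le m_i^k+2T$. The function $u-ez(u)$ is nondecreasing, so the Turret visited $\theta_i$ by time $w_k(r_i)+2T$. If there are captures on both sides, (A3) now gives $K\le L_k$.

Otherwise all captures are on one side $e$. It suffices to show that each captured Attacker satisfies $m_i^k\ge\alpha_k\tau-ez(\tau)$.

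- If $m_i^k>2T$, this is immediate.
- If $m_i^k<-2T$, then $\mu(\tau)<0$, contrary to (1).
- If $|m_i^k|\le2T$, then by (A2) the Attacker used its $k$-heading during the cover motion. Thus $\mu(\tau)=m_i^k+ez(\tau)-\alpha_k\tau$, and (1) gives the claim. ∎

Taking $\tau=0$ in both lemmas shows that

$$K_k=\max\{C_k^+,C_k^-\}\quad\text{whenever}\quad L_k\le\max\{C_k^+,C_k^-\}.\tag{2}$$

## IV. No Dilemma Cases

### A. Matching Directions

Suppose (2) applies and one direction attains the maximum for both speeds. Sweeping that way secures $K_s$ and $K_f$, and an immediate dash concedes no more. Hence $\Gamma_R=0$.

### B. Conflicting Directions

In the remaining case we may assume, after a reflection, that

$$C_s^+>C_s^-,\qquad C_f^->C_f^+.\tag{3}$$

Let $M_l^e$ be the $l$-th largest *fast* margin on side $e$, or $-\infty$ if there is none. Let $2Y\ge0$ be the $(C_s^-+1)$-th largest *slow* margin on the CCW side. Then $F_s^+(2y)>C_s^-$ exactly when $y\le Y$.

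Define

$$b_j=C_f^-+j,\qquad y_0=0,\qquad y_j=\frac{-M^-_{b_j}}{1-\alpha}\in(0,\infty]\quad(j\ge1),$$

and let $n$ be the largest index with $y_n\le Y$. For $0\le j\le n$, put

$$a_j=F_s^+(2y_j),\qquad c_j=\#\{1\le l\le b_0:\ (1-\alpha)M_l^-+(1+\alpha)M_l^+\ge4\alpha y_j\}.\tag{4}$$

Set $a_{n+1}=C_s^-$ and $c_{n+1}=c_n$. Both sequences are nonincreasing, and the indices counted in (4) are $l=1,\dots,c_j$.

These numbers describe a Turret that tests the team by turning CW. If the team moves slowly until time $y_j$, continuing secures $b_j$ fast Attackers. Reversing at that time secures $a_j$ slow Attackers or, as Lemma 4 shows, $c_j$ fast ones. The *stake* of a reversal is

$$\Delta_j=b_j-c_j .$$

**Definition 3 (Single-sweep formation).** A formation satisfying (3), or its mirror image, is *single-sweep* if it is $(T,C_s^-,c_n)$-regular for some

$$T>2Y+M^-_{\max\{c_n,1\}}.$$

We assume this until the end of Section V. By (2), $K_s=a_0$ and $K_f=b_0$.

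For any Turret motion, write

$$\xi^\pm(t)=\alpha t\mp z(t),\qquad y(t)=\tfrac12\,(t-z(t)).$$

Then $0\le\dot y\le1$, and direct substitution gives

$$(1-\alpha)\xi^-+(1+\alpha)\xi^+=4\alpha y,\qquad (1+\alpha)t=\xi^-+2y,\qquad \xi^-\ge-(1-\alpha)y.\tag{5}$$

The *detection time* is the supremum of the times $t$ such that no Attacker exceeds speed $\nu_s$ on $[0,t]$.

**Lemma 4 (Return plan).** *Let $j\le n$. Suppose the Turret has turned CW at unit rate on $[0,y_j]$ and the detection time is at least $y_j$. Then it has a pure continuation that captures at least $a_j$ Attackers if they are slow and at least $c_j$ if they are fast.*

*Proof.* The Turret turns CCW at unit rate and changes this only upon detection. Lemma 2 gives $a_j$ captures against a slow team.

If $c_j=0$, nothing more is needed. Otherwise let $l=c_j$. During the return, $y=y_j$ and $\xi^-$ increases from a nonpositive value. It reaches $M_l^-\ge0$ at time

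$$t_c=\frac{M_l^-+2y_j}{1+\alpha}\le T.$$

If detection occurs before $t_c$, the Turret sweeps CW from that moment. Since $\xi^-\le M_l^-$, Lemma 2 gives $l$ captures. Otherwise it keeps sweeping CCW. By (4) and (5), $\xi^+(t_c)\le M_l^+$, so Lemma 2 again gives $l$ captures. ∎

If $\Delta_0=0$, the return plan with $j=0$ secures both complete-information values, and there is no dilemma.

## V. Dilemma Case

Define

$$S_j=\prod_{i=1}^{j}\Big(1-\frac1{\Delta_i}\Big),\qquad q=\min\{R,n\},\qquad G_R=\sum_{j=0}^{q}S_j\,(a_j-a_{j+1}),\tag{6}$$

with $S_0=1$. Two lemmas precede the main theorem. Both assume $\Delta_0>0$, which implies $\Delta_j\ge j+1$ and $S_j>0$.

### A. Turret Strategy

Each time the fast team exposes one more Attacker, the Turret spends that extra capture on a fair gamble. It reverses with probability $1/\Delta_j$, at the risk of losing $\Delta_j$ captures.

**Lemma 5.** *The Turret has a mixed strategy whose expected number of captures is at least $a_0-G_R$ against every slow strategy, and at least $b_0$ against every fast strategy of risk at most $R$.*

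*Proof.* Draw $H\in\{1,\dots,q+1\}$ with $\Pr(H>j)=S_j$ for $0\le j\le q$. Turn CW. If $H\le n$ and the detection time is at least $y_H$, start the return plan at time $y_H$. Otherwise keep sweeping CW.

Against a slow team this gives at least $a_H$ captures, and $\mathbb E\,a_H=a_0-G_R$.

Now fix a pure fast strategy of risk at most $R$. Let $\tau$ be its detection time against the CW sweep, and let $j\le n$ be the largest index with $y_j\le\tau$. By Lemma 2 at time $y_j$, that sweep captures at least $b_j=K_f+j$ Attackers. Hence $j\le q$.

If $H>j$, the play is this sweep. If $H\le j$, Lemma 4 gives $c_H$ captures. Therefore

$$\mathbb E K\ge\sum_{i=1}^j(S_{i-1}-S_i)c_i+S_jb_j=b_0 .$$

The equality follows by induction from $(S_{i-1}-S_i)c_i+S_ib_i=S_{i-1}(b_i-1)$. ∎

### B. Attacker Strategy

The fast team's strategy number $I$ hides until it is about to expose an $I$-th extra Attacker, unless the Turret commits first. The next lemma reduces every closed-loop Turret strategy, including those that wait or reverse many times, to a single index.

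**Lemma 6.** *There are a pure slow strategy and pure fast strategies indexed by $I\in\{0,\dots,n+1\}$ with the following property. For every pure Turret strategy there is $j\in\{0,\dots,n+1\}$ such that the slow team concedes at most $a_j$ captures, and fast strategy $I$ concedes at most*

$$b_0\ \text{ if } I=0,\qquad b_{I-1}\ \text{ if }1\le I\le j,\qquad c_j\ \text{ if } I>j.\tag{7}$$

*Proof.* Choose $\delta$ small enough for Lemma 3 and such that

$$2Y+M^-_{\max\{c_n,1\}}+\delta\le T,\qquad Y+\delta<y_{n+1},\tag{8}$$

and, for all $0\le i\le n$,

$$F_s^+(2y_i-2\delta)=a_i,\qquad (1-\alpha)M^-_{c_i+1}+(1+\alpha)M^+_{c_i+1}<4\alpha y_i-4\delta.\tag{9}$$

The last requirement can be met because $c_i+1\le b_0$ is not counted in (4).

*The strategies.* Define the *stage* $\sigma(t)$ to be $n+1$ if $y(t)>Y$. Otherwise let it be the largest $i\le n$ with $y(t)\ge y_i-\delta$. The stage is nondecreasing in time. Let $t^*$ be the first sample time at which

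$$\sigma=n+1\quad\text{or}\quad\xi^->M^-_{c_\sigma+1}.$$

The slow team uses the cover motion until $t^*$ and then dashes. Fast strategy $I$ does the same, except that it dashes at the first sample time with $\sigma\ge I$ if that comes earlier.

Fix a pure Turret strategy and let $z$ be its response to the cover motion. By nonanticipativity, each of these plays follows $z$ until the dash. We compute $\sigma$ and $t^*$ along $z$ and set $j=\sigma(t^*)$.

*The dash starts by time $T$.* We have $t^*>0$, since $y(0)=\xi^-(0)=0$ and $M^-_{c_i+1}\ge0$ for every $i$. At each sample time before $t^*$, both $y\le Y$ and $\xi^-\le M^-_{c_n+1}$ hold. By (5) and (8), $t^*\le T$, so Lemma 3 applies.

*The slow team.* If $j\le n$, then $F_s^+(2y(t^*))\le a_j$ by (9). If $j=n+1$, the same bound follows from $y(t^*)>Y$. Also $F_s^-(t^*+z(t^*))\le C_s^-=L_s\le a_j$. Lemma 3 gives $K\le a_j$.

*The fast team, CCW side.* Let $t\le t^*$ be a sample time and let $i=\min\{\sigma(t),n\}$. Then $y(t)\ge y_i-\delta$. Also $\xi^-(t)\le M^-_{c_i+1}+2\delta$, because either $t=0$ or the preceding sample time came before $t^*$. By (5) and (9), $\xi^+(t)>M^+_{c_i+1}$. Since $L_f=c_n$, we obtain

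$$\max\{L_f,\ F_f^+(\xi^+(t))\}\le c_i<b_0.\tag{10}$$

*The fast team, CW side.* There are three cases.

- If $I=0$, the dash starts at time $0$, where $F_f^-(\xi^-)=b_0$.
- If $1\le I\le j$, it starts at the first sample time with $\sigma\ge I$. At that time $y<y_I$, because $y$ grows by at most $\delta$ per period; for $I=n+1$ we use (8). By (5), $\xi^->M^-_{b_I}$, and so $F_f^-(\xi^-)\le b_{I-1}$.
- If $I>j$, then $j\le n$ and the dash starts at $t^*$. There $\xi^->M^-_{c_j+1}$, and so $F_f^-(\xi^-)\le c_j$.

Together with (10) and Lemma 3, these bounds prove (7). ∎

### C. Value of the Game

**Theorem 1 (Exact trade-off).** *For every single-sweep formation, every $p\in(0,1)$ and every $R\in\{0,1,\dots,\infty\}$, the game with risk at most $R$ has a value, both players have optimal mixed strategies, and*

$$\boxed{\ \Gamma_R(p)=\min\Big\{p\,\Delta_0,\ \ (1-p)\sum_{j=0}^{\min\{R,n\}}(a_j-a_{j+1})\prod_{i=1}^{j}\Big(1-\frac1{\Delta_i}\Big)\Big\}.\ }\tag{11}$$

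*Proof.* If $\Delta_0=0$, the return plan with $j=0$ and an immediate dash are optimal. Assume $\Delta_0>0$.

The return plan with $j=0$ holds the gain to $p\Delta_0$. The strategy of Lemma 5 holds it to $(1-p)G_R$. It remains to show that the Attackers can attain the smaller of these.

Let $\beta=\min\{1-p,\ p\Delta_0/G_R\}$, with $\beta=1-p$ if $G_R=0$. Define

$$\rho_j=\frac{\beta}{\Delta_jS_j}\sum_{i=j}^{q}S_i\,(a_i-a_{i+1})\quad(0\le j\le q),\qquad\rho_j=0\quad(j>q).$$

Then $\rho_0\Delta_0=\beta G_R$ is the right-hand side of (11), and $\rho_0\le p$. For $j\le q$, the definition gives

$$\rho_j\Delta_j-\rho_{j+1}(\Delta_{j+1}-1)=\beta\,(a_j-a_{j+1}).\tag{12}$$

Since $\Delta_{j+1}-1\ge\Delta_j$, the sequence $\rho_j$ is nonincreasing. The fast team may therefore draw $I\in\{0,\dots,q+1\}$ with

$$\Pr(I>j)=\rho_j/p .$$

Both teams then play as in Lemma 6. By (7), the risk is at most $q\le R$.

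Against a pure Turret strategy with index $j$, the expected number of captures is at most

$$U_j=(1-p)a_j+(p-\rho_0)b_0+\sum_{i=1}^j(\rho_{i-1}-\rho_i)\,b_{i-1}+\rho_jc_j .$$

For $0\le j\le n$,

$$U_{j+1}-U_j=\rho_j\Delta_j-\rho_{j+1}(\Delta_{j+1}-1)-(1-p)(a_j-a_{j+1})\le0 .$$

The inequality follows from (12) if $j\le q$, and from $\rho_j=\rho_{j+1}=0$ otherwise. Hence

$$U_j\le U_0=(1-p)K_s+pK_f-\rho_0\Delta_0 .$$

This matches the Turret's guarantee. ∎

**Remark 1 (What risk buys).** The term $j=0$ in (11) is the part of the gain that is free of risk. Exposing a $j$-th extra Attacker adds the $j$-th term, until the cap $p\Delta_0$ is reached.

**Remark 2 (Size of the gain).** Replacing each Attacker by $h$ co-located copies preserves Definition 3. It multiplies $\Gamma_\infty$ by $h$, because the product in (6) telescopes within each group of copies. The gain can therefore be of order $N$.

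**Theorem 2 (Deterministic Attackers).** *In a single-sweep formation, the largest gain that the Attackers can guarantee with one pure strategy for each speed is*

$$\Gamma_{\det}(p)=\min\Big\{p\Delta_0,\ \max_{0\le i\le n}\big[(1-p)(a_0-a_{i+1})-p\,i\big]\Big\}.$$

*Proof.* Use Lemma 6 with $I=i+1$. The expected number of captures is at most $(1-p)a_0+pc_0$ if $j\le i$, and at most $(1-p)a_{i+1}+pb_i$ otherwise. This proves the lower bound.

For the upper bound, the return plan gives the term $p\Delta_0$. Fix the two pure strategies and run each against the CW sweep. Let $\tau$ be the supremum of the times up to which their trajectories agree, and let $i\le n$ be the largest index with $y_i\le\tau$. The fast team moves slowly until $y_i$, so the sweep captures at least $b_i$ of its members.

If $\tau\ge Y$, then $i=n$, and the same sweep captures at least $a_{n+1}$ slow Attackers. Otherwise choose $t'$ with $\tau<t'\le\min\{y_{i+1},Y\}$. The Turret reverses at $t'$ exactly when it has observed the slow team's trajectory. It then captures at least $F_s^+(2t')\ge a_{i+1}$ slow Attackers. In both cases the gain is at most $(1-p)(a_0-a_{i+1})-p\,i$. ∎

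## VI. Random Swarms

We now show that single-sweep formations arise without being designed.

**Assumption 1.** Fix $\theta_0>0$, which may be arbitrarily small. The bearings are independent and uniform on $\{\theta_0<|\theta|<\pi\}$. The ranges are independent of each other and of the bearings. They have a common law with compact support in $(1,\infty)$, on which $\theta_0<w_f(r)$ and $w_s(r)<\pi$.

All limits are taken as $N\to\infty$. We write $o_P(\sqrt N)$ for a quantity whose ratio to $\sqrt N$ tends to zero in probability, and $O_P$ for boundedness in probability. Put

$$D_k=C_k^+-C_k^-,\qquad d_k=|D_k|,\qquad \lambda=\frac{N}{2(\pi-\theta_0)},\qquad \gamma=\frac{\mathbb E\,w_f(r)-\theta_0}{\mathbb E\,w_s(r)-\theta_0}.$$

### A. Two Speeds

**Theorem 3.** *Under Assumption 1, $\Pr(D_sD_f<0)\to\frac1\pi\arccos\sqrt\gamma$, and the following hold with probability tending to one.*

1. *If $D_sD_f\ge0$, then $\Gamma_R(p)=0$ for all $p$ and $R$.*
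2. *If $D_sD_f<0$, then the formation is single-sweep and $\Gamma_\infty(p)>0$. Moreover, uniformly in $p$ and $R$,*

$$\Gamma_R(p)=\frac{(1+\alpha)d_f}{2}\,\min\Big\{p,\ \frac{1-p}{\alpha}\Big[\Big(1+\frac{u_R}{d_f}\Big)^{\frac{2\alpha}{1+\alpha}}-1\Big]\Big\}+o_P(\sqrt N),\tag{13}$$

*where $u_R=\min\{d_s,\ 2R/(1-\alpha)\}$.*

*In case 2, for fixed $p$, the gain $\Gamma_\infty$ is of order $\sqrt N$ in probability. In contrast, $\Gamma_R=o_P(\sqrt N)$ if $R=o(\sqrt N)$, and $\Gamma_{\det}=o_P(\sqrt N)$ if $p\ge2/(3-\alpha)$.*

*Proof.* We have $D_k=\sum_i e_i\mathbf 1\{m_i^k\ge0\}$, and the signs $e_i$ are fair and independent of the margins. Let $v_k=(\mathbb E\,w_k-\theta_0)/(\pi-\theta_0)$. Then $(D_s,D_f)/\sqrt N$ tends in law to a centered Gaussian vector with variances $v_s,v_f$ and covariance $v_f$.

Its correlation is $\sqrt\gamma$, so its coordinates have opposite signs with probability $\frac1\pi\arccos\sqrt\gamma$. Also, $d_k/\sqrt N$ and its reciprocal are bounded in probability.

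For fixed $x$ and large $N$, the count $|F_k^e(x/\sqrt N)-C_k^e|$ is binomial with mean $\lambda|x|/\sqrt N$ and variance $O(\sqrt N)$. Chebyshev's inequality and monotonicity give, for every fixed $B$,

$$\sup_{|\xi|\le B/\sqrt N}\big|F_k^e(\xi)-C_k^e+\lambda\xi\big|=o_P(\sqrt N).\tag{14}$$

Suppose $D_sD_f<0$, and reflect so that (3) holds. Write $\approx$ for equality up to a uniform $o_P(\sqrt N)$. Inverting (14) for $|l-b_0|=O(\sqrt N)$ gives

$$\lambda M_l^-\approx b_0-l,\qquad \lambda M_l^+\approx b_0-d_f-l,\qquad 2\lambda Y\approx d_s .$$

Hence $\lambda y_j\approx j/(1-\alpha)$ and $n\approx(1-\alpha)d_s/2$. Substituting into (4), we obtain for $j\le n+1$

$$a_0-a_j\approx\frac{2j}{1-\alpha},\qquad \Delta_j\approx\frac{1+\alpha}{2}\Big(d_f+\frac{2j}{1-\alpha}\Big).\tag{15}$$

*Regularity.* These estimates show that $2Y+M^-_{\max\{c_n,1\}}=O_P(N^{-1/2})$ and $c_n=Nv_f/2+O_P(\sqrt N)$. We also have $C_k^e=Nv_k/2+O_P(\sqrt N)$. For every sufficiently small constant $T$, conditions (A1) and (A2) hold surely. By the Appendix, (A3) holds with probability tending to one, with $L_k=Nv_k/2-\varepsilon N$ for some fixed $\varepsilon>0$.

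Thus (2) applies, and case 1 follows from Section IV-A. In case 2 the formation is single-sweep with $\Delta_0>0$. Since $G_\infty\ge S_nd_s>0$, the gain $\Gamma_\infty$ is positive.

*The formula.* Let $\kappa=(1-\alpha)/(1+\alpha)$. By (15), uniformly in $j\le n$,

$$\log S_j=-\sum_{i=1}^j\frac1{\Delta_i}+O\Big(\frac{n}{\Delta_0^2}\Big)=-\kappa\log\Big(1+\frac{2j}{(1-\alpha)d_f}\Big)+o_P(1).$$

The sequence $S_j$ is monotone and lies in $[0,1]$. Summation by parts therefore lets us replace $a_j$ in (6) by its approximation (15), which gives

$$G_R\approx\int_0^{u_R}\Big(1+\frac u{d_f}\Big)^{-\kappa}du=\frac{d_f}{1-\kappa}\Big[\Big(1+\frac{u_R}{d_f}\Big)^{1-\kappa}-1\Big].$$

Since $1-\kappa=2\alpha/(1+\alpha)$, Theorem 1 yields (13). The claims about $\Gamma_\infty$ and $\Gamma_R$ follow from it.

Finally, by (15), the bracket in Theorem 2 is $i\,[2(1-p)/(1-\alpha)-p]+o_P(\sqrt N)$. Its leading term is nonpositive when $p\ge2/(3-\alpha)$. ∎

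### B. An Interval of Speeds

Now suppose the Turret knows only that $\nu\in[\nu_s,\nu_f]$. Define $w_\nu$, $C_\nu^e$, $D_\nu$ and $K_\nu$ as before. We say that there is a *dilemma* if no mixed Turret strategy secures $K_\nu$ expected captures for every $\nu$.

**Theorem 4 (Arcsine law).** *Under Assumption 1, the probability of a dilemma tends to $\frac2\pi\arccos\sqrt\gamma$.*

*Proof.* By the Appendix and (2), with probability tending to one, $K_\nu=\max_e C_\nu^e$ for all $\nu$ simultaneously.

The sets $\{i:|\theta_i|\le w_\nu(r_i)\}$ are nested and independent of the signs. Order the Attackers so that these sets are initial segments. Then $D_\nu$ is a simple random walk evaluated at step $N_\nu=C_\nu^++C_\nu^-$. The ratio $N_\nu/N_{\nu_s}$ converges to a continuous monotone function of $\nu$ with range $[\gamma,1]$.

If the walk has no zero between steps $N_{\nu_f}$ and $N_{\nu_s}$, one sweep is optimal for all speeds. If $D_\nu$ takes both signs on a fixed finite grid of speeds, Theorem 3 applied to the pairs in that grid gives a dilemma, outside an event of vanishing probability.

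By Donsker's theorem, the upper limit of the dilemma probability is at most the probability that Brownian motion vanishes somewhere in $[\gamma,1]$. Refining the grid, the lower limit is at least the probability that it takes both signs there. These events agree almost surely. By Lévy's arcsine law, their probability is $\frac2\pi\arccos\sqrt\gamma$ [14]. ∎

## VII. Numerical Results

In the example of Section II-B, $0.91\le w_f\le1$ and $w_f+1\le w_s\le2$. We have $Y=0.05$, $n=2$ and

$$(a_0,\dots,a_3)=(6,5,4,3),\qquad c_j=0,\qquad (S_0,S_1,S_2)=(1,\tfrac12,\tfrac13).$$

Definition 3 holds with $T=0.13$. In particular, (A3) is vacuous: visiting both sides takes at least $3\times0.89$ time units, and every deadline is at most $2.26$.

**Table II.** Gain from deception at $p=2/3$.

| Restriction | Gain |
|---|---|
| Deterministic Attackers | $1/3$ |
| Risk $R=0$ | $1/3$ |
| Risk $R=1$ | $1/2$ |
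| None | $11/18$ |
| Turret confined to the rows of Table I | $2/3$ |

In the unrestricted equilibrium, the Turret starts CW. If it sees no fast motion, it reverses at time $0.02$, at time $0.04$, or never, with probabilities $\frac12,\frac16,\frac13$. The fast team draws $I=0,1,2,3$ with probabilities $\frac1{12},\frac12,\frac14,\frac16$. Accepting risk raises the gain from $6/18$ to $11/18$.

For a random swarm with $\gamma=1/2$, the limiting probability of a dilemma is $1/4$ for two speeds and $1/2$ for the interval between them. Even at $\gamma=0.99$, the latter is about $6.4\%$.

## VIII. Conclusion

For two speeds and single-sweep formations, we determined exactly how much informational advantage each unit of positional risk buys. The Turret turns every exposed Attacker into a fair gamble on reversing, and the fast team answers by randomizing the moment at which it reveals itself. In the random swarms considered here, almost all of the gain requires risk.

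Two cases remain open. The value is not determined for formations that violate Definition 3; these include the two-Attacker example of [1], whose slow solution captures on both sides. For an interval of speeds, we obtained the limiting probability of a dilemma but not the value of the game.

## Appendix

### Two-Sided Motions in a Random Swarm

We prove the following under Assumption 1. There is $\varepsilon>0$ such that, for every sufficiently small constant $T>0$ and with probability tending to one, condition (A3) holds simultaneously for all $\nu\in[\nu_s,\nu_f]$ with

$$L_\nu=\lambda(\mathbb E\,w_\nu-\theta_0)-\varepsilon N .$$

By the Glivenko–Cantelli theorem, $C_\nu^e=\lambda(\mathbb E\,w_\nu-\theta_0)+o_P(N)$ uniformly in $\nu$. Hence also $L_\nu\le C_\nu^e$ with probability tending to one.

For a Turret motion $z$, let

$$h_e(t)=\max_{u\le t}ez(u),\qquad \ell(t)=\sum_{e=\pm}(h_e(t)-\theta_0)^+ .$$

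The Turret must retrace one of its two excursions, so $h_++h_-+\min\{h_+,h_-\}\le t$. Consequently $\ell(t)\le(t-\theta_0)^+$ always, and $\ell(t)\le t-3\theta_0$ once both $\theta_0$ and $-\theta_0$ have been visited.

Let $r^*$ be the largest point in the support of the range, and let $\chi=\Pr(r\ge r^*-\nu_s\theta_0)>0$. Call a pair $(z,\nu)$ *two-sided* if $z$ visits both $\pm\theta_0$ by time $w_\nu(r^*)+2T$. Every motion in (A3) is of this kind.

For a two-sided pair and every $r$ in the support,

$$\ell(w_\nu(r)+3T)\le w_\nu(r)+3T-\theta_0 .$$

If $r\ge r^*-\nu_s\theta_0$, then $w_\nu(r^*)\le w_\nu(r)+\theta_0$, and the bound improves to

$$\ell(w_\nu(r)+3T)\le\ell(w_\nu(r^*)+3T)\le w_\nu(r)+3T-2\theta_0 .$$

It follows that the number of Attackers satisfying

$$|\theta_i|\le h_{e_i}\big(w_\nu(r_i)+3T\big)+T\tag{16}$$

has mean at most $\lambda(\mathbb E\,w_\nu-\theta_0-\chi\theta_0+5T)$.

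By the Arzelà–Ascoli theorem, there is a finite family of two-sided pairs, independent of $N$, that approximates every two-sided pair within $T$. Here both $z|_{[0,2\pi]}$ and the function $w_\nu$ on the support are approximated uniformly. An Attacker whose bearing is visited by its deadline under $(z,\nu)$ satisfies (16) for the approximating pair.

Apply the law of large numbers to this finite family. Uniformly over two-sided pairs, every set $Q$ in (A3) satisfies

$$|Q|\le\lambda(\mathbb E\,w_\nu-\theta_0-\chi\theta_0+6T)+o_P(N).$$

Taking $12T<\chi\theta_0$ and $\varepsilon=\chi\theta_0/(8\pi)$ proves the claim. ∎
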